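\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tv}{\mathrm{d}}
\newcommand{\mM}{\mathcal{M}}

\title{Distance to degeneracy in causal systems: A sharp square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A causal system is degenerate if its response has several Markov boundaries within some set of candidate causes. We ask how far a system can be from degenerate. For $n$ discrete covariates and a response with $m$ values, the largest total variation distance to a system with at least $b$ Markov boundaries is of order $\min\{1,(\log b\,\log m/n)^{1/2}\}$. For fixed $b$ we find the sharp constant, both for a binary response and for a response with many values. In particular, every system with a binary response is within $(0.4327\ldots+o(1))/\sqrt n$ of a degenerate one, and this constant cannot be lowered. A uniformly random table with $N$ cells and a fixed alphabet is much closer, at distance of order $N^{-1/3}$. If all covariates must remain candidates, its distance instead tends to $1/e$ as the alphabet grows.
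\begin{flushleft}
{\bf KEY WORDS:} Intersection property; Markov boundary; Maximal variation; Secret sharing.
\end{flushleft}
\end{abstract}
\maketitle

\section{Introduction}

Markov boundaries are a basic tool of causal discovery and variable selection. A Markov boundary of a response $Y$ is a minimal subset of the candidate causes that retains all their information about $Y$ (Pearl, 1988). It need not be unique, and algorithms often report many of them in real data (Statnikov et al., 2013). Wang \& Wang (2020) call such systems degenerate. They prove that no continuous measure of causal strength can respect Markov boundaries throughout a neighborhood of a degenerate system.

To explain why degeneracy seems common, they also show that a uniformly random distribution on many variables with large alphabets is likely to be near a degenerate one. Their argument produces multiple boundaries within a small subset of the variables, and the freedom to choose this subset matters. For example, let $Y$ be the parity of $n$ fair bits. If all the bits are candidates, the system is at distance at least $1/4$ from degeneracy. If one is left out, the distance is at most $2^{3-n}$. Both claims follow from the lemmas in Section \ref{sec:lemmas}. Since the candidate set depends on what is measured and on what is known in advance, one would like a system to stay away from degeneracy for every such set. How far away can it stay?

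In this paper we answer this question. In Section \ref{sec:worst} we show that randomness is not needed: \emph{every} system with $n$ covariates and an $m$-valued response is within $O\{(\log b\,\log m/n)^{1/2}\}$ of one with $b$ Markov boundaries. This order is optimal in all three parameters. Our main result gives the sharp constant for fixed $b$, when $m=2$ and when $m\to\infty$ with $\log m=o(n)$. For $b=2$, the distance is exactly the radius within which the impossibility theorem of Wang \& Wang can be avoided. In Section \ref{sec:random} we find the order of the distance for a random system, and show that their approximation result fails if all variables must remain candidates.

The closest work on distances concerns strong faithfulness, where one bounds the volume of distributions with a weak conditional dependence (Uhler et al., 2013; Klimova et al., 2015). The chain rule forces some conditional dependence to be weak in every large system. This is the idea of the pinning lemma (Montanari, 2008; Raghavendra \& Tan, 2012), whose rate is optimal (Jain et al., 2019), and of Neyman's (2013) bound on the variation of a posterior martingale. For two states, Mertens \& Zamir (1977) found the sharp constant for this variation, and we adapt their differential equation. Our upper bounds build on these ideas. The known lower bounds do not carry over, because degeneracy can also be created by disconnecting the support (Fink, 2011; Peters, 2015; see Boege, 2025, for a survey). A system far from degeneracy must resist this within all $2^n$ candidate sets at once. We construct optimal ones from secret sharing schemes with correlated errors.

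\section{Background}

\subsection{Set-up}

The response $Y$ has an alphabet $\mathbb{Y}$ of size $m\ge2$. The covariates $X_1,\ldots,X_n$ have finite alphabets of size at least two, and we identify them with their indices. For $S\subseteq[n]=\{1,\ldots,n\}$, let $X_S=(X_i)_{i\in S}$, with sample space $\mathbb{X}_S$. If $p$ is the joint distribution of all the variables, then $p_S$ is the distribution of $(X_S,Y)$. For $x\in\mathbb{X}_S$, we write $p(x)$ for the probability that $X_S=x$ and $p(\cdot\mid x)$ for the conditional distribution of $Y$.

Total variation distance is $\tv(p,q)=\|p-q\|_1/2$. Entropy $\textsc{H}$ and conditional mutual information \textsc{cmi} use natural logarithms. Any distribution $q_S$ of $(X_S,Y)$ extends to a distribution $q$ of all the variables with $\tv(p,q)=\tv(p_S,q_S)$: generate the other covariates from their conditional distribution under $p$.

\subsection{Distance to multiple Markov boundaries}
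\label{sec:lemmas}

A set $\mM\subseteq S$ is a Markov blanket of $Y$ within $S$ if $Y\ind X_{S\setminus\mM}\mid X_\mM$. Any subset of $S$ containing a blanket is again a blanket, and a minimal blanket is a Markov boundary. A covariate $i\in S$ is \emph{inessential} if $S\setminus\{i\}$ is a blanket.

\begin{definition}
For $b\ge2$, let $r_b(p)$ be the infimum of $\tv(p,q)$ over distributions $q$, on the same alphabets, under which $Y$ has at least $b$ Markov boundaries within some $S\subseteq[n]$. Let $R(n,m,b)$ be the supremum of $r_b(p)$ over all covariate alphabets and all $p$.
\end{definition}

Equivalently, $r_2(p)$ is the distance to a failure of the intersection property whose first argument is $Y$. Throughout, we put
\[
\ell=\ell(b)=\min\Big\{u:\binom{u}{\lfloor u/2\rfloor}\ge b\Big\}
\]
and assume $\ell\le n$. Thus $\ell(2)=2$ and $\log_2b\le\ell\le2\lceil\log_2b\rceil$. The next two lemmas explain the role of $\ell$. The counting in them parallels that for keys of a database (Demetrovics, 1978).

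\begin{lemma}
\label{lem:sperner}
Suppose that under $q$, $Y$ has at least $b$ Markov boundaries within $S$. Then there is a set $L\subseteq S$ of $\ell$ inessential covariates. In particular, if $x,x'\in\mathbb{X}_S$ differ only in one coordinate from $L$, and $q(x),q(x')>0$, then $q(\cdot\mid x)=q(\cdot\mid x')$.
\end{lemma}

\begin{lemma}
\label{lem:plant}
Let $K,L\subseteq[n]$ be disjoint, with $|L|=\ell$. If $Y\ind X_L\mid X_K$ under a distribution $q$ of $(X_{K\cup L},Y)$, then
\[
r_b(p)\le\tv(p_{K\cup L},q)+1/|\mathbb{X}_K|,
\]
and the bound is achieved with $S=K\cup L$.
\end{lemma}

We shall also need the distance from a $2\times2$ table to independence. Here $\|\cdot\|_1$ is the sum of the absolute values of the entries.

\begin{lemma}
\label{lem:det}
If $P\ne0$ and $Q$ are $2\times2$ matrices and $Q$ is singular, then $\|P-Q\|_1\ge|\det P|/\max_{u,v}|P_{uv}|$.
\end{lemma}

\section{How far can a system be from degenerate?}
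\label{sec:worst}

\subsection{Motivation}

Fix $i\in S$. Wang \& Wang (2020) ask three things of a measure of the strength of $X_i\to Y$.

C1. It is a continuous function of the distribution of $(X_S,Y)$.

C2. It vanishes when the Markov boundary within $S$ is unique and omits $i$.

C3. When the boundary $\mM$ is unique and contains $i$, its absolute value is at least a positive number determined by the distribution of $(X_\mM,Y)$.

Their Theorem 1 states that these cannot all hold on a neighborhood of a distribution under which $i$ lies in some but not all boundaries. That theorem has a simple converse, which gives $r_2$ an operational meaning.

\begin{proposition}
\label{prop:radius}
Consider the closed ball of radius $t$ around $p$. If $t<r_2(p)$, then $\textsc{cmi}(X_i,Y\mid X_{S\setminus\{i\}})$ satisfies C1--C3 on this ball for all $S$ and $i\in S$. If $t>r_2(p)$, then for some $S$ and $i\in S$ no measure does.
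\end{proposition}

\subsection{A square-root law}

We first give the order of the largest distance.

\begin{theorem}
\label{th:order}
For every $p$ and every integer $0\le k\le n-\ell$,
\begin{equation}
\label{eq:entropy}
r_b(p)\le\left\{\frac{\textsc{H}(Y)}{2\lfloor(n-k)/\ell\rfloor}\right\}^{1/2}+2^{-k}.
\end{equation}
Moreover, there are universal constants $c,C>0$ such that
\[
c\min\Big\{1,\sqrt{\frac{\log b\,\log m}{n}}\Big\}\le R(n,m,b)\le C\min\Big\{1,\sqrt{\frac{\log b\,\log m}{n}}\Big\}.
\]
The lower bound is achieved by independent covariates with at most $\max(m,3)$ values each.
\end{theorem}

For fixed $m$ and $\epsilon$ and large $n$, moving mass $\epsilon$ therefore suffices to give any system exponentially many Markov boundaries within some candidate set.

\subsection{The sharp constants}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $z=0.6120\ldots$ be the positive root of
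\begin{equation}
\label{eq:z}
\phi(z)=2z\,\Phi(-z).
\end{equation}
There is exactly one root, since the hazard $\phi(z)/\Phi(-z)$ has derivative between $0$ and $1$. We now state our main result.

\begin{theorem}
\label{th:sharp}
Fix $b\ge2$ and let $n\to\infty$.

(i) For a binary response, $R(n,2,b)=\{z/2+o(1)\}\sqrt{\ell/n}$.

(ii) If $m\to\infty$ and $\log m=o(n)$, then $R(n,m,b)=\{1+o(1)\}\sqrt{\ell\log m/(2n)}$.
\end{theorem}

\begin{remark}
For $m=b=2$, the limit of $\sqrt n\,R$ is $z/\sqrt2=0.4327\ldots$. The entropy bound \eqref{eq:entropy} gives only $0.832\ldots$. Resampling $Y$ and applying the theorem of Mertens \& Zamir (1977) gives $0.564\ldots$. The optimal perturbation keeps $Y$ and changes covariates, and it does so only when $Y$ takes its conditionally less likely value. Note also that the constants depend on $b$ only through $\ell$, so that six boundaries cost asymptotically no more than four.
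\end{remark}

The proof of Theorem \ref{th:sharp} reduces the problem to one about martingales. Put
\[
w(x)=\frac1{2\max(x,1-x)}\qquad(0\le x\le1).
\]
The upper bound in (i) uses a weighted form of the Mertens--Zamir inequality.

\begin{lemma}
\label{lem:upper}
As $T\to\infty$, uniformly over martingales $M_0,\ldots,M_T$ with values in $[0,1]$,
\[
\sum_{j=1}^T\E\{w(M_{j-1})\,|M_j-M_{j-1}|\}\le\{z/2+o(1)\}\sqrt T.
\]
\end{lemma}

For the lower bounds, a large sum is not enough. We need every step to be large on average, and symmetric.

\begin{definition}
Let $\xi_1,\ldots,\xi_T$ be independent fair signs. A \emph{sign martingale} is a sequence of probability distributions $\pi_j=\pi_{j-1}+\xi_j\tau_j$ on $\mathbb{Y}$, together with sets $B_j\subseteq\mathbb{Y}$. Here $\pi_0$ is fixed, $(\tau_j,B_j)$ is a function of $\xi_1,\ldots,\xi_{j-1}$, and $\sigma_j=\tau_j(B_j)\ge0$. Its \emph{mesh} $\rho$ is the largest value taken by any $\sigma_j$. Its \emph{gain} is
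\[
\gamma=\min_{1\le j\le T}\E\{\sigma_j\,w(\pi_{j-1}(B_j))\}.
\]
\end{definition}

\begin{lemma}
\label{lem:lower}
As $T\to\infty$, there are sign martingales of length $T$ with mesh tending to zero and

(i) gain at least $\{z/2-o(1)\}/\sqrt T$, if $m=2$;

(ii) gain at least $\{1-o(1)\}\sqrt{\log m/(2T)}$, if $m\to\infty$ and $\log m=o(T)$.
\end{lemma}

The central step is to turn a martingale into a system. We arrange that any $j\ell$ covariates reveal the first $j$ signs and nothing about the later ones. Secret sharing does this exactly (Benaloh \& Leichter, 1990; see Rauh, 2017, for its use in information decomposition). The resulting system is itself degenerate, however, since each of $j\ell+1$ covariates is then inessential. We therefore corrupt the newest sign by rare errors, correlated so that the support is expensive to disconnect.

\begin{lemma}[Realization]
\label{lem:real}
For each $\theta\in(0,1)$ there is a constant $C_{\ell,\theta}$ with the following property. Given a sign martingale of length $\lfloor n/\ell\rfloor$ with mesh $\rho$ and gain $\gamma$, there is a distribution $p$ of $n$ covariates and $Y$ such that
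\[
r_b(p)\ge\frac{\theta\gamma}{1+C_{\ell,\theta}\,\rho}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
For both lower bounds, apply Lemma \ref{lem:real} to the martingales of Lemma \ref{lem:lower}, let $n\to\infty$, and then let $\theta\to1$. The upper bound in (ii) is \eqref{eq:entropy} with $k=\lceil\log_2n\rceil$.

For the upper bound in (i), take the same $k$ and $T=\lfloor(n-k)/\ell\rfloor$. Let $K_j=[k+j\ell]$, $L_j=K_j\setminus K_{j-1}$ and $M_j=\pr(Y=1\mid X_{K_j})$. Condition on a value of $X_{K_{j-1}}$, and let $P_y$ be the distribution of $X_{L_j}$ given also $Y=y$. If $0<M_{j-1}<1$, Bayes' formula gives
\[
\tv(P_0,P_1)=\frac{\E(|M_j-M_{j-1}|\mid X_{K_{j-1}})}{2M_{j-1}(1-M_{j-1})}.
\]
Replace $P_y$ by $P_{1-y}$ for the less likely value $y$, at conditional cost $\min(M_{j-1},1-M_{j-1})\,\tv(P_0,P_1)$. If $M_{j-1}\in\{0,1\}$, change nothing. We obtain $Y\ind X_{L_j}\mid X_{K_{j-1}}$ at total cost $\E\{w(M_{j-1})|M_j-M_{j-1}|\}$. By Lemma \ref{lem:upper}, this is at most $\{z/2+o(1)\}/\sqrt T$ for some $j$. Lemma \ref{lem:plant} adds at most $2^{-k}\le1/n$.
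\end{proof}

\begin{remark}
The covariates in Lemma \ref{lem:real} have very large alphabets. If their alphabets are bounded, Theorem \ref{th:order} still gives the order as long as $\max(m,3)$ values are allowed, but we do not know the best constant. Also, Lemma \ref{lem:plant} creates its boundaries on an event of small probability. This suffices to violate C1--C3, but does not imply that the multiplicity is visible in a small sample.
\end{remark}

\begin{remark}
Neyman (2013) proved that $\sum_{j\le T}\E\|\pi_j-\pi_{j-1}\|_1\le\sqrt{2T\log m}$ for martingales of distributions on $m$ points, and that this is tight up to a constant. In his Section 4.3 he asked for the limiting constant. Since $\|\tau_j\|_1\ge2\sigma_j$ and $w\le1$, Lemma \ref{lem:lower}(ii) shows that his bound is asymptotically exact when $m\to\infty$ and $\log m=o(T)$.
\end{remark}

\section{Random systems}
\label{sec:random}

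Now let all $n+1$ variables have $m$ values, put $N=m^{n+1}$, and draw $p$ from the Dirichlet distribution $\mathrm{Dir}(1,\ldots,1)$ on the $N$ cells. Define $r_b^{\mathrm{all}}(p)$ as $r_b(p)$, but with $S=[n]$ required.

\begin{theorem}
\label{th:random}
Fix $b\ge2$.

(i) For each $m$ there are $c,C>0$, depending only on $m$ and $b$, such that $cN^{-1/3}\le r_b(p)\le CN^{-1/3}$ with probability tending to one as $n\to\infty$.

(ii) As $m\to\infty$, $r_b^{\mathrm{all}}(p)\to1/e$ in probability, uniformly in $n>\ell$. The limit is the same if any of the $n+1$ variables may serve as the response.
\end{theorem}

The exponent $1/3$ balances two costs. In a marginal table with $N_S$ cells, producing a conditional independence costs about $(N_S/N)^{1/2}$, and producing an empty cell costs about $1/N_S$.

\begin{remark}
Proposition 2 of Wang \& Wang (2020) says that for large $m$, and then large $n$, such a $p$ is likely to be within $\epsilon$ of a distribution with multiple Markov boundaries. It does not specify the candidate set. If a subset may be chosen, as in its proof, part (i) gives the rate and shows that $m$ need not be large. If all remaining variables are candidates, as in the leading case of that paper, part (ii) shows that the statement fails for every $\epsilon<1/e$.
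\end{remark}

\section*{Supplementary material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Proofs of Lemmas \ref{lem:sperner}--\ref{lem:det}}

\emph{Lemma \ref{lem:sperner}.} If a boundary omits $i$, then $S\setminus\{i\}$ is a blanket. Hence every boundary contains all the essential covariates, as in Lemma 5 of Wang \& Wang (2020). The intersections of the boundaries with the set of inessential covariates are therefore distinct and form an antichain. If there are $u$ inessential covariates, Sperner's theorem gives $b\le\binom u{\lfloor u/2\rfloor}$, so $u\ge\ell$. The last assertion restates $Y\ind X_i\mid X_{S\setminus\{i\}}$.

\emph{Lemma \ref{lem:plant}.} Label two values of each variable $0$ and $1$, and put $h=\lfloor\ell/2\rfloor$. Define a distribution $\nu$ of $(X_L,Y)$ as follows. With probability $1/2$, everything is $0$. Otherwise $Y=1$, and $X_L$ is uniform on the binary vectors with exactly $h-1$ zeros. Under $\nu$, any $h$ covariates determine $Y$, and fewer do not.

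Choose $x^*\in\mathbb{X}_K$ with $q(x^*)\le1/|\mathbb{X}_K|$, and replace the conditional distribution given $X_K=x^*$ by $\nu$. If $q(x^*)=0$, instead mix in an arbitrarily small mass at $x^*$ with conditional distribution $\nu$. This moves $q$ by at most $1/|\mathbb{X}_K|$. For $A\subseteq L$, the set $K\cup A$ is now a blanket within $K\cup L$ if and only if $|A|\ge h$. If $|A|=h$, it thus contains a boundary whose intersection with $L$ is exactly $A$. This gives $\binom\ell h\ge b$ boundaries. Finally, extend the distribution to all the covariates.

\emph{Lemma \ref{lem:det}.} Choose $v$ with $Qv=0$ and $\|v\|_\infty=1$. Then $(\det P)v=\mathrm{adj}(P)(P-Q)v$, and each entry of the right side has absolute value at most $\max|P_{uv}|\,\|P-Q\|_1$. \qed

\subsection{Proof of Proposition \ref{prop:radius}}

Let $t<r_2(p)$. Criteria C1 and C2 always hold for \textsc{cmi} on finite alphabets. For C3, suppose that a member of the ball has boundary $\mM\ni i$ within $S$, and let $\nu$ be its distribution of $(X_\mM,Y)$. The members $q$ of the ball for which $q_\mM=\nu$ and $\mM$ is a blanket within $S$ form a compact set. Whether the blanket $\mM$ is minimal depends only on $\nu$. So $\mM$ is a boundary under each such $q$, and it is the only one because $t<r_2(p)$. Hence $i$ is essential, and \textsc{cmi} is positive on this compact set. Its minimum is the number required by C3.

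If $t>r_2(p)$, take $q$ with $\tv(p,q)<t$ and two boundaries within some $S$, and take $i$ in exactly one of the two. The marginals of members of the ball cover a neighborhood of $q_S$, so Theorem 1 of Wang \& Wang (2020) applies. \qed

\subsection{Proof of Theorem \ref{th:order}}

\emph{Upper bound.} Put $T=\lfloor(n-k)/\ell\rfloor$, $K_j=[k+j\ell]$ and $L_j=K_j\setminus K_{j-1}$. By the chain rule, $\textsc{cmi}(X_{L_j},Y\mid X_{K_{j-1}})\le\textsc{H}(Y)/T$ for some $j\le T$. This quantity is the Kullback--Leibler divergence from $p_{K_j}$ to a distribution with $Y\ind X_{L_j}\mid X_{K_{j-1}}$. Pinsker's inequality and Lemma \ref{lem:plant} give \eqref{eq:entropy}. If $\ell\le n/2$, take $k=\lfloor n/2\rfloor$, so that $T\ge n/(4\ell)$. Otherwise use $R\le1$.

\emph{Lower bound.} Put $s=\max\{1,\lfloor\log_2(m-1)\rfloor\}$. Let the $X_i$ be independent vectors, each equal to $0$ with probability $1-1/\ell$ and otherwise uniform on $\{-1,1\}^s$. Let $Y\in\{-1,1\}^s$ be the coordinatewise sign of $X_1+\cdots+X_n$, with ties broken by independent fair coins.

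Suppose that $q$ has at least $b$ boundaries within $S$. Put $\delta=\tv(p,q)$, take $L$ from Lemma \ref{lem:sperner}, and define $q(\cdot\mid x)$ arbitrarily when $q(x)=0$. All probabilities and expectations below are under $p$. We have
\[
\pr\{q(X_S)=0\}\le\delta,\qquad\E\,\tv\{p(\cdot\mid X_S),q(\cdot\mid X_S)\}\le2\delta.
\]
Let $X^\circ$ be $X_S$ with the coordinates in $L$ set to $0$. It is independent of $X_L$, and $\pr(X_L=0)\ge1/4$, so $\pr\{q(X^\circ)=0\}\le4\delta$.

Let $\mathcal{A}$ be the event that exactly one covariate in $L$ is nonzero, and let $W$ be its value. Then $\pr(\mathcal{A})\ge1/e$. Given $\mathcal{A}$, Lemma \ref{lem:sperner} shows that $q(\cdot\mid X_S)=q(\cdot\mid X^\circ)$ except with probability $(e+4)\delta$. Draw $Y^\circ$ from $q(\cdot\mid X^\circ)$. Given $\mathcal{A}$, the distributions of $(W,Y)$ and $(W,Y^\circ)$ are then within $(3e+4)\delta\le13\delta$, and $W$ is symmetric and independent of $Y^\circ$. Therefore
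\begin{equation}
\label{eq:test}
\E(\mathrm{sgn}\langle W,Y\rangle\mid\mathcal{A})\le26\delta.
\end{equation}

Let $J$ be the number of nonzero covariates among all $n$. Since $\E(J\mid\mathcal{A})=n/\ell$, we have $J\le2n/\ell$ with conditional probability at least $1/2$. Given $\mathcal{A}$ and $J$, the $s$ products $W_aY_a$ are independent signs. By symmetry, their mean is $J^{-1}$ times the expected absolute value of a sum of $J$ fair signs. By Khintchine's inequality, this mean is at least $(3J)^{-1/2}$.

Let $g(\beta)$ be the expected sign of a sum of $s$ independent signs with mean $\beta$, and let $\Sigma$ be the sum of $s-1$ of them. Then $g(0)=0$ and $g'(\beta)\ge(s/2)\pr(|\Sigma|\le1)$. By Stirling's formula, the last expression is at least a constant times $\sqrt s$ for $0\le\beta\le s^{-1/2}$. So $g(\beta)\ge c\min(1,\beta\sqrt s)$ for $\beta\ge0$, and \eqref{eq:test} gives $\delta\ge c'\min(1,\sqrt{s\ell/n})$, with universal constants. Since $s$ and $\ell$ are of order $\log m$ and $\log b$, the result follows. \qed

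\subsection{Proof of Lemma \ref{lem:upper}}
\label{sec:V}

The function $I=\phi\circ\Phi^{-1}$ satisfies $I'=-\Phi^{-1}$ and $II''=-1$, the equation of Mertens \& Zamir (1977). Put $a=\Phi(-z)$ and
\[
V(x)=V(1-x)=\frac{1-x}{2a}\,I\Big(\frac{ax}{1-x}\Big)\qquad(0\le x\le1/2).
\]
On $(0,1/2]$, with $I$ and its derivatives evaluated at $ax/(1-x)$,
\[
V'=-\frac I{2a}+\frac{I'}{2(1-x)},\qquad V''=\frac{aI''}{2(1-x)^3}.
\]
By \eqref{eq:z}, $V'(1/2)=-\phi(z)/(2a)+z=0$. So $V$ is positive and twice continuously differentiable on $(0,1)$, tends to zero at the endpoints, and satisfies
\[
VV''=-w^2,\qquad\max V=V(1/2)=z/2.
\]

Fix $\epsilon\in(0,1/4)$, write $x'=\epsilon+(1-2\epsilon)x$, and put $F(x)=V(x')/(1-2\epsilon)$. On $[0,1]$, $F''$ is continuous and negative, and $F(x)|F''(x)|=w(x')^2\ge w(x)^2$. For $x,x+u\in[0,1]$, let $D(x,u)=F(x)+F'(x)u-F(x+u)\ge0$. There is $h=h(\epsilon)>0$ such that $D(x,u)\ge(1-\epsilon)|F''(x)|u^2/2$ whenever $|u|\le h$. Considering $|u|\le h$ and $|u|>h$ separately, we get
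\[
w(x)|u|\le\{2F(x)D(x,u)/(1-\epsilon)\}^{1/2}+u^2/h.
\]

Put $\Delta_j=M_j-M_{j-1}$ and $v_j=\E F(M_j)$. Then $\E D(M_{j-1},\Delta_j)=v_{j-1}-v_j\ge0$. By the Cauchy--Schwarz inequality,
\begin{align*}
\E\{2F(M_{j-1})D(M_{j-1},\Delta_j)\}^{1/2}&\le\{2v_{j-1}(v_{j-1}-v_j)\}^{1/2}\\
&\le(v_{j-1}^2-v_j^2)^{1/2}+(v_{j-1}-v_j).
\end{align*}
The right side sums to at most $(\sqrt T+1)v_0$. Also $\sum_j\E\Delta_j^2\le1$ and $v_0\le z/\{2(1-2\epsilon)\}$. The sum in the lemma is therefore at most
\[
\frac{z(\sqrt T+1)}{2(1-2\epsilon)\sqrt{1-\epsilon}}+\frac1h.
\]
Let $T\to\infty$ and then $\epsilon\to0$. \qed

\subsection{Proof of Lemma \ref{lem:lower}}

We fix $\epsilon\in(0,1/4)$ and construct martingales for all large $T$. The lemma follows by letting $\epsilon$ tend to zero slowly.

\emph{Part (i).} With $V$ and $x'$ as in Section \ref{sec:V}, put $G(x)=V(x')-V(\epsilon)$. Then $G''$ is continuous and negative on $[0,1]$, and $0\le G(x)\le C_\epsilon\min(x,1-x)$. Since $\max(x',1-x')\ge(1-2\epsilon)\max(x,1-x)$,
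\[
G(x)|G''(x)|\le(1-2\epsilon)^2w(x')^2\le w(x)^2.
\]
Take $B_j=\{1\}$, write $M_j=\pi_j(\{1\})$ and $u_j=\E G(M_j)$, and start from $M_0=1/2$. Put $\gamma=(1-\epsilon)u_0/\sqrt T$ and define
\[
\lambda_j=\gamma/u_{j-1},\qquad\sigma_j=\lambda_jG(M_{j-1})/w(M_{j-1}),\qquad M_j=M_{j-1}+\xi_j\sigma_j.
\]

We show by induction that $M_j\in[0,1]$ and $u_j^2\ge u_0^2-j(1+\epsilon)\gamma^2$. For $j\le T$, the last expression is at least $\epsilon u_0^2$. The claim for $j-1$ thus gives $\lambda_j\le(\epsilon T)^{-1/2}$. For $T$ large in terms of $\epsilon$ alone, it follows that $M_j\in[0,1]$, and Taylor's formula gives
\begin{align*}
\E\{G(M_j)\mid M_{j-1}\}&\ge G(M_{j-1})-(1+\epsilon)|G''(M_{j-1})|\sigma_j^2/2\\
&\ge G(M_{j-1})\{1-(1+\epsilon)\lambda_j^2/2\}.
\end{align*}
Taking expectations and squaring yields $u_j^2\ge u_{j-1}^2-(1+\epsilon)\gamma^2$, as claimed. The mesh is $O(T^{-1/2})$, and $\E\{\sigma_jw(M_{j-1})\}=\gamma$ for every $j$. Finally, $u_0=z/2-V(\epsilon)\to z/2$ as $\epsilon\to0$.

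\emph{Part (ii).} Put $\lambda=\{2(1-2\epsilon)\log m/T\}^{1/2}$ and $\sigma=(1-2\epsilon)\lambda/2$. Both tend to zero. Let $\pi_0$ be uniform. If $\pi_{j-1}$ has an atom larger than $\epsilon$, stop: set $\tau_j=0$ from then on. Otherwise choose $B_j$ with $|\pi_{j-1}(B_j)-1/2|\le\epsilon$, and set
\[
\tau_j=\sigma\{\pi_{j-1}(\cdot\mid B_j)-\pi_{j-1}(\cdot\mid B_j^c)\}.
\]
Each atom is then multiplied by $1+\xi_ju$, where $|u|\le\lambda$ and $u$ is determined by the atom and the past.

Let $\Psi_j=\sum_y\pi_j(y)^{1+\epsilon}$. Then
\[
\E\Psi_T\le m^{-\epsilon}\Big\{\frac{(1+\lambda)^{1+\epsilon}+(1-\lambda)^{1+\epsilon}}2\Big\}^T=m^{-\epsilon+\epsilon(1+\epsilon)(1-2\epsilon)+o(1)}\to0.
\]
If the process stops, then $\Psi_T\ge\epsilon^{1+\epsilon}$, so it stops with probability $o(1)$. The mesh is at most $\sigma$, and the gain is at least $\{1-o(1)\}\sigma/(1+2\epsilon)$, where $\sigma=(1-2\epsilon)^{3/2}\sqrt{\log m/(2T)}$. \qed

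\subsection{Proof of Lemma \ref{lem:real}}

\emph{The system.} Put $T=\lfloor n/\ell\rfloor$ and $\xi_0=1$. For $1\le j\le T$ and $U\subseteq[n]$, let $\eta_{j,U}$ be a random sign with mean $\theta^{2^{j\ell-n}}$. These signs are independent of each other and of $\xi_1,\ldots,\xi_T$. For each $A\subseteq[n]$ of size $j\ell$, put
\[
\zeta_A=\xi_j\prod_{U\supseteq A}\eta_{j,U}.
\]
There are $2^{n-j\ell}$ factors in the product, so $\E(\xi_j\zeta_A)=\theta$.

The two \emph{secrets} of $A$ are $\zeta_A$ and $\xi_{j-1}$. Draw signs $(g_{A,i})_{i\in A}$ uniformly subject to having product $\zeta_A$, and signs $(h_{A,i})_{i\in A}$ uniformly subject to having product $\xi_{j-1}$, with fresh randomness each time. Let $X_i$ be the list of all $g_{A,i}$ and $h_{A,i}$ with $A\ni i$. Given all these variables, draw $Y$ from $\pi_T$. This defines $p$.

Suppose that $q$ has at least $b$ boundaries within $S$, and put $\delta=\tv(p,q)$. Take $L=\{i_1,\ldots,i_\ell\}$ from Lemma \ref{lem:sperner}. Since $|S|\ge\ell$, there is $j\in\{1,\ldots,T\}$ such that $t=j\ell$ satisfies $t\le|S|<t+\ell$.

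\emph{The information in $X_S$.} A proper subset of the signs that share a secret is uniform, whatever the secret. So $X_S$ determines the secrets of the sets $A\subseteq S$, and given all the $\xi$'s and $\eta$'s it is uniform subject to those secrets. The secrets fall into two groups. The first consists of $\xi_0,\ldots,\xi_{j-1}$ and the $\zeta_A$ with $|A|<t$. The second is
\[
\zeta=(\zeta_A:A\subseteq S,\ |A|=t).
\]
The first group, the pair $(\xi_j,\zeta)$, and $(\xi_{j+1},\ldots,\xi_T)$ are mutually independent. Hence, for $x\in\mathbb{X}_S$,
\begin{equation}
\label{eq:factor}
p(x)=f(x)\,\pr\{\zeta=\zeta(x)\},
\end{equation}
where $f(x)$ does not involve the signs $g_{A,i}$ with $|A|=t$. Moreover, when $p(x)>0$,
\begin{equation}
\label{eq:post}
p(\cdot\mid x)=\pi_{j-1}+\mu\,\tau_j,\qquad\mu=\E(\xi_j\mid\zeta),
\end{equation}
where $\zeta$ and $\xi_1,\ldots,\xi_{j-1}$ are read from $x$. Negating $\zeta$ preserves its probability and negates $\mu$. Also $\E|\mu|\ge\E(\mu\zeta_A)=\theta$ for any $A\subseteq S$ of size $t$.

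\emph{A path to the opposite posterior.} For $D\subseteq S$, let $\eta_D$ be the product of the $\eta_{j,U}$ with $U\cap S=D$. These signs are independent, their common mean is $\theta^{2^{t-|S|}}\le\theta'=\theta^{2^{1-\ell}}$, and the coordinates of $\zeta$ are
\[
\zeta_A=\xi_j\prod_{A\subseteq D\subseteq S}\eta_D.
\]
Negating $\xi_j$ and a single $\eta_D$ negates exactly those $\zeta_A$ with $A\not\subseteq D$. It multiplies the probability of each configuration of $\xi_j$ and the $\eta_D$'s by at least $\kappa=(1-\theta')/(1+\theta')$. Summing over configurations shows that this change of $\zeta$ also multiplies its probability by at least $\kappa$.

For $x\in\mathbb{X}_S$, define $x=x^{(0)},x^{(1)},\ldots,x^{(\ell)}=\bar x$ as follows. To obtain $x^{(u)}$ from $x^{(u-1)}$, negate $g_{A,i_u}$ for every $A\subseteq S$ of size $t$ that contains $i_u$ and none of $i_1,\ldots,i_{u-1}$. This step changes only the covariate $i_u$. The map $x\mapsto x^{(u)}$ is an involution, and among the coordinates of $\zeta$ it negates those with $A\not\subseteq S\setminus\{i_1,\ldots,i_u\}$. By \eqref{eq:factor},
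\begin{equation}
\label{eq:path}
p(x^{(u)})\ge\kappa\,p(x)\qquad(0\le u\le\ell).
\end{equation}
Since $|S\setminus L|<t$, we have $\zeta(\bar x)=-\zeta(x)$. So $p(\bar x)=p(x)$ and $\mu(\bar x)=-\mu(x)$, while $\pi_{j-1}$, $\tau_j$ and $B_j$ are the same at $x$ and $\bar x$.

Call $x$ \emph{blocked} if $q(x^{(u)})=0$ for some $0\le u\le\ell$. The set where $q$ vanishes has $p$-probability at most $\delta$. By \eqref{eq:path},
\begin{equation}
\label{eq:blocked}
\sum_{x\text{ blocked}}p(x)\le(\ell+1)\delta/\kappa.
\end{equation}

\emph{The cost at an unblocked point.} Let $x$ be unblocked, with $p(x)>0$. Applying Lemma \ref{lem:sperner} along the path gives $q(\cdot\mid x)=q(\cdot\mid\bar x)$. Consider the table of joint probabilities with rows $Y\in B_j$ and $Y\notin B_j$, and columns $x$ and $\bar x$. Under $q$ it is singular. By \eqref{eq:post}, with $\beta=\pi_{j-1}(B_j)$, under $p$ it equals
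\[
p(x)\begin{pmatrix}\beta+\mu\sigma_j&\beta-\mu\sigma_j\\1-\beta-\mu\sigma_j&1-\beta+\mu\sigma_j\end{pmatrix}.
\]
Its determinant is $2p(x)^2\mu\sigma_j$, and its entries are at most $p(x)(1+2\rho)\max(\beta,1-\beta)$. Writing $\mathrm{err}(x)=\sum_y|p(x,y)-q(x,y)|$, we obtain from Lemma \ref{lem:det} that
\[
\mathrm{err}(x)+\mathrm{err}(\bar x)\ge\frac{4\,p(x)\,|\mu|\,\sigma_j\,w(\beta)}{1+2\rho}.
\]

Sum this over the unblocked $x$. The left side totals at most $4\delta$. On the right, $|\mu|\sigma_jw(\beta)\le\rho$, and $\E\{|\mu|\sigma_jw(\beta)\}\ge\theta\gamma$ because $\mu$ is independent of $\xi_1,\ldots,\xi_{j-1}$. With \eqref{eq:blocked}, this gives
\[
(1+2\rho)\delta\ge\theta\gamma-\rho(\ell+1)\delta/\kappa.
\]
The lemma follows with $C_{\ell,\theta}=2+(\ell+1)/\kappa$. \qed

\subsection{Proof of Theorem \ref{th:random}}

Write $p=Z/\Lambda$, where the $N$ entries of $Z$ are independent standard exponential variables and $\Lambda$ is their sum. Then $\Lambda/N\to1$ in probability.

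\emph{Part (i).} The table $\Lambda p_S$ has $N_S=m^{|S|+1}$ independent entries $\Gamma$, each gamma distributed with shape $\alpha=N/N_S$.

For the upper bound, choose $S$ with $N^{1/3}\le N_S<mN^{1/3}$. By Chebyshev's inequality, $\sum|\Gamma-\alpha|\le2N_S\sqrt\alpha$ with probability tending to one. The distance from $p_S$ to the uniform distribution is at most $N^{-1}\sum|\Gamma-\alpha|$. Lemma \ref{lem:plant} gives
\[
r_b(p)\le2(N_S/N)^{1/2}+m^{\ell+1}/N_S\le CN^{-1/3}.
\]

For the lower bound, assume $\Lambda\le2N$, and let $q$ have multiple boundaries within $S$. Suppose first that $N_S\le N^{1/3}$. Then $\alpha\ge N^{2/3}$, and $\pr(\Gamma<\alpha/2)\le e^{-\alpha/8}$. With probability tending to one, every cell of every such $p_S$ therefore has mass at least $1/(4N_S)$. A strictly positive distribution has a unique Markov boundary (Pearl, 1988), so $q_S$ has an empty cell. Hence $\tv(p,q)\ge N^{-1/3}/4$.

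Suppose next that $N_S>N^{1/3}$. For $i\in S$, fixing $X_{S\setminus\{i\}}$ divides the table into $N_S/m^2$ slices, each an $m\times m$ table for $(X_i,Y)$. Fix a $2\times2$ submatrix $P$ of each slice of $\Lambda p_S$. The ratio $|\det P|/(\sqrt\alpha\max P_{uv})$ is almost surely positive for each integer $\alpha$. By the central limit theorem, it converges in distribution to the absolute value of a $\mathrm{N}(0,4)$ variable as $\alpha\to\infty$. So it exceeds some universal $c_0>0$ with probability at least $1/2$.

By Hoeffding's inequality, the ratio exceeds $c_0$ in at least a quarter of the slices, except with probability $\exp\{-N_S/(8m^2)\}$. The sum of these probabilities over the at most $n2^n$ pairs $(S,i)$ tends to zero. Under $q$, some $i\in S$ is inessential, and its slices have rank at most one. Lemma \ref{lem:det} gives $2\Lambda\,\tv(p,q)\ge c_0\sqrt\alpha\,N_S/(4m^2)$, and hence $\tv(p,q)\ge c_0N^{-1/3}/(16m^2)$.

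\emph{Part (ii).} The distance from $p$ to the uniform distribution tends to $\int_1^\infty(u-1)e^{-u}\,du=1/e$. Lemma \ref{lem:plant} with $K\cup L=[n]$ adds at most $1/m$. This proves the upper bound.

For the lower bound, let $q$ have multiple boundaries within $[n]$, and put $Q=Nq$. For some $i$, all $m^{n-1}$ slices of $Q$ for $(X_i,Y)$ are nonnegative and have rank at most one. Fix an integer $J\ge3$. Let $Z'=\min(Z,J)$, and let $Q'$ be $\min(Q,J)$ rounded down to a multiple of $1/J$. Since the entries of $Q$ sum to $N$,
\begin{align}
\tv(p,q)&\ge\frac1N\sum(Z-Q)_+-\Big|\frac\Lambda N-1\Big|\notag\\
&\ge\frac1N\sum\Big\{(Z'-Q')_++\frac{Q'}e\Big\}-\frac1e-\frac1J-\Big|\frac\Lambda N-1\Big|.\label{eq:lagrange}
\end{align}
For a fixed value $Q'=u\in[0,J]$, the summand lies in $[0,2J]$ and has mean $e^{-u}-e^{-J}+u/e\ge2/e-e^{-J}$.

A superlevel set of a nonnegative rank-one matrix becomes a staircase after the rows and columns are sorted. There are thus at most $(m!)^24^m$ such sets, and a slice of $Q'$ is determined by $J^2$ of them. Call a slice of $Z$ \emph{bad} if, for some possible slice of $Q'$, the average summand is below $2/e-e^{-J}-1/J$. By Hoeffding's inequality, a slice is bad with probability at most
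\[
\{(m!)^24^m\}^{J^2}\exp\{-m^2/(2J^4)\},
\]
which tends to zero as $m\to\infty$.

The slices are independent. For large $m$, Chebyshev's inequality shows that the fraction of bad ones exceeds $1/J$ with probability at most $4J^2m^{1-n}$. Summed over the $n(n+1)$ choices of a response and a covariate, this tends to zero uniformly in $n>\ell$. The summands are nonnegative, so with probability tending to one, \eqref{eq:lagrange} gives, for all such $q$,
\[
\tv(p,q)\ge\Big(1-\frac1J\Big)\Big(\frac2e-e^{-J}-\frac1J\Big)-\frac1e-\frac2J.
\]
Letting $J\to\infty$ completes the proof. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Benaloh, J. \& Leichter, J. (1990). Generalized secret sharing and monotone functions. In \emph{Advances in Cryptology, CRYPTO '88}.

Boege, T. (2025). On the Intersection and Composition properties of conditional independence. arXiv:2504.11978.

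Demetrovics, J. (1978). On the number of candidate keys. \emph{Inform. Process. Lett.} 7.

Fink, A. (2011). The binomial ideal of the intersection axiom for conditional probabilities. \emph{J. Algebraic Combin.} 33.

Jain, V., Koehler, F. \& Risteski, A. (2019). Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In \emph{STOC}. arXiv:1808.07226.

Klimova, A., Uhler, C. \& Rudas, T. (2015). Faithfulness and learning hypergraphs from discrete distributions. \emph{Comput. Statist. Data Anal.} 87. arXiv:1404.6617.

Mertens, J.-F. \& Zamir, S. (1977). The maximal variation of a bounded martingale. \emph{Israel J. Math.} 27, 252--276.

Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19.

Neyman, A. (2013). The maximal variation of martingales of probabilities and repeated games with incomplete information. \emph{J. Theoret. Probab.} 26. arXiv:1208.3164.

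Pearl, J. (1988). \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann.

Peters, J. (2015). On the intersection property of conditional independence and its application to causal discovery. \emph{J. Causal Inference} 3.

Raghavendra, P. \& Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}.

Rauh, J. (2017). Secret sharing and shared information. arXiv:1706.06998.

Statnikov, A., Lytkin, N. I., Lemeire, J. \& Aliferis, C. F. (2013). Algorithms for discovery of multiple Markov boundaries. \emph{J. Mach. Learn. Res.} 14.

Uhler, C., Raskutti, G., B\"uhlmann, P. \& Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. \emph{Ann. Statist.} 41.

Wang, Y. \& Wang, L. (2020). Causal inference in degenerate systems: An impossibility result. In \emph{AISTATS}. arXiv:1711.04466.

\endgroup
\end{document}
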